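# Asymptotic homogeneity in the optimal control of linear plants with bounded actuation: application to value iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Homogeneity reduces an optimal control problem on an unbounded state space to a problem on a compact manifold, but bounds on the inputs destroy it. We prove that it reappears at large states. We consider discrete-time linear plants without exponentially unstable modes, driven by a bounded and possibly nonlinear actuator that satisfies a weak controllability condition. The stage cost is asymptotic to a positive definite homogeneous function, and the optimal value function is assumed to be locally bounded. No convexity is needed. We show that the optimal value function is asymptotically equivalent to a homogeneous function, which we identify. It is the cost of the free stable motion plus one continuous-time value function for each size of Jordan block on the unit circle. The result covers the linear quadratic regulator with compact convex input and output constraints, away from the boundary of its feasible set. When the actuator condition holds at every actuator state and cost controllability holds on bounded sets, we also obtain two global results on value iteration. For asymptotically homogeneous initial functions, we determine the exact limit of its worst-case relative error. We then construct a globally stabilizing policy, within any prescribed factor of optimal at every state, from an optimization problem of fixed dimension.

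## I. Introduction

Dynamic programming algorithms are usually run on a bounded part of the state space, and their guarantees stop at its boundary. Granzotto, Postoyan, Buşoniu, Nešić and Daafouz [1] proposed to remove this limitation by means of homogeneity, extending [2], [3] to arbitrary degrees. When the dynamics and the cost scale along the rays of a dilation, computations on a compact manifold give information on the whole state space.

The required symmetry is lost as soon as the inputs are bounded. Appending a constant state, as in [1, Proposition 2], restores it formally. However, the original problem then occupies a slice that meets each ray at most once, so its large states are still unrelated to its small ones. Even the double integrator with a saturated input and a quadratic cost is out of reach.

We show that, for linear plants with bounded actuation, homogeneity of the dynamics does not have to be assumed. Under the three standing assumptions of Section III, the optimal value function $V$ satisfies

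$$V=(1+o(1))\,W\quad\text{as }|x|\to\infty,\qquad W=W_{\mathrm s}+\sum_m W_m,$$

where $W$ is homogeneous for a dilation determined by the Jordan form of the plant and the degree of the cost (Theorem 1). The term $W_{\mathrm s}$ is the cost of the free stable motion. The term $W_m$ is the value function of a continuous-time problem for chains of $m$ integrators, and it accounts for the Jordan blocks of size $m$ on the unit circle. Blocks of different sizes share the actuator and are coupled by the cost, yet their contributions add up. The reason is that they are served on different time scales, the longest first. The coupling survives only in the input set and the running cost that define $W_m$.

Under an additional assumption, which holds for the input-constrained linear quadratic regulator of a stabilizable plant without exponentially unstable modes, we draw two consequences for value iteration (VI). First, if the initial function has a homogeneous limit, the worst-case relative error of VI over all states converges to the relative error between this limit and $W$ on the critical subspace (Theorem 2). Thus knowing $W$ on a compact manifold is enough, and no number of iterations compensates for an error there. Second, finitely many iterations from a finite-dimensional terminal cost give a policy that is globally stabilizing and globally near-optimal (Theorem 3). We do not estimate the convergence rate or the number of iterations.

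Relative error bounds on the whole state space are known when $V$ is globally bounded by a multiple of the stage cost [4], [5]; see [6] for recent results on stopping VI. This bound fails here whenever the plant has an eigenvalue on the unit circle. For constrained linear quadratic problems, the horizons in [7], [8] depend on the initial state or on a compact set containing it. The laws in [9], [10] are globally stabilizing but are not designed to approach the optimal cost. The closest asymptotic result we know is due to Fedorov and Ovseevich [11], who obtain asymptotically time-optimal feedback for non-resonant oscillators from the limit shape of the reachable sets. That problem has no nontrivial Jordan block and a single slow time scale.

Several of our tools come from earlier work. The averaged input set is a counterpart of the limit shape in [11] and of the averaged inclusions of singular perturbation theory [12]. Lemma 2 uses low-gain feedback [13] and is close in spirit to the stability of high-order sigma-delta modulators [14]. The terminal cost uses the tube construction of [15]. Initializing VI with a fluid value function was proposed for queueing networks in [16].

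Section II fixes the notation. Section III establishes the asymptotic scaling property and Section IV applies it to VI. Section V gives classes of problems that meet the assumptions, Section VI treats an example, and Section VII concludes.

## II. Preliminaries

The closed ball of radius $R$ about the origin is $\mathbb B_R$. The letter $c$ denotes positive constants that may change from line to line. A step function is piecewise constant with finitely many pieces.

Let $A\in\mathbb R^{n\times n}$ have its eigenvalues in the closed unit disc. We write $\mathbb R^n=E_{\mathrm s}\oplus E_{\mathrm c}$ and $x=x^{\mathrm s}+x^{\mathrm c}$, where the *stable* subspace $E_{\mathrm s}$ and the *critical* subspace $E_{\mathrm c}$ correspond to the eigenvalues inside and on the unit circle. On $E_{\mathrm c}$ we have $A=Se^N$, with $S$ semisimple, $N$ nilpotent and $SN=NS$. Grouping the Jordan chains by length gives

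$$E_{\mathrm c}=\bigoplus_m E_m,\qquad E_m=E_{m,1}\oplus\dots\oplus E_{m,m},$$

where $m$ runs over the block sizes that occur. Each $E_{m,j}$ is $S$-invariant, $N$ maps $E_{m,j}$ isomorphically onto $E_{m,j+1}$ for $j<m$, and $NE_{m,m}=\{0\}$. The components of $x$ in $E_m$ and $E_{m,j}$ are $x^{[m]}$ and $x^{[m,j]}$.

We use an inner product for which $E_{\mathrm s}$ and the $E_{m,j}$ are mutually orthogonal and $S$ is an isometry. Let $\pi$ and $\kappa$ be the orthogonal projections onto $H:=\bigoplus_mE_{m,1}$ and $\ker N=\bigoplus_mE_{m,m}$. Note that $\pi A=S\pi$.

The closure $\mathbb G$ of $\{S^k:k\ge0\}$ is a compact group, with Haar probability measure $dg$. By Weyl's equidistribution theorem, for any continuous $\varphi$ on $E_{\mathrm c}$,

$$\frac1K\sum_{k<K}\varphi(S^ky)\to\int_{\mathbb G}\varphi(gy)\,dg\quad\text{as }K\to\infty,\text{ uniformly for bounded }y.\tag{1}$$

Finally, let $\varphi$ be continuous and positive definite, with $\varphi(tx)=t^\mu\varphi(x)$ for $t>0$ and some $\mu>0$. For any $\eta>0$ there is $c$ such that

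$$\varphi(x+e)\le(1+\eta)\varphi(x)+c|e|^\mu\quad\text{for all }x,e.\tag{2}$$

This follows from continuity when $|e|\le a|x|$ with $a$ small, and from $|x+e|\le(1+1/a)|e|$ otherwise.

## III. Main results

We first state the assumptions. We then average the system and the cost, and finally derive the scaling property.

### A. System and cost

Consider

$$x^+=Ax+\psi(z,u),\qquad z^+=f(z,u),\qquad u\in\mathcal U(z).\tag{3}$$

Here $x\in\mathbb R^n$ is the plant state, the *actuator state* $z$ evolves in an arbitrary set $\mathcal Z$, and each $\mathcal U(z)$ is nonempty. A *run* is a finite solution of the $z$-subsystem, and $w_k:=\psi(z_k,u_k)$ is its output.

**Standing Assumption 1 (SA1).** The eigenvalues of $A$ lie in the closed unit disc and $\psi$ is bounded. Moreover, there is a nonempty set $\mathcal Z_0\subseteq\mathcal Z$ with the following property. For any $\eta>0$ there is $K_\eta$ such that, for any run of length $K\ge K_\eta$ with output $w$ and any $z\in\mathcal Z_0$, some run of length $K$ from $z$ to $\mathcal Z_0$ has an output $w'$ with $\frac1K\sum_{k<K}|w_k-w_k'|\le\eta$. □

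In words, any long run can be imitated on average from $\mathcal Z_0$. This is automatic when $\mathcal Z$ is a single point, that is, for $x^+=Ax+\psi(u)$ with any bounded $\psi$.

Given a stage cost $\ell\ge0$, the optimal value function is

$$V(x,z):=\inf\sum_{k=0}^\infty\ell(x_k,z_k,u_k),$$

where the infimum is over the solutions of (3) from $(x,z)$.

**Standing Assumption 2 (SA2).** There are $\mu>0$ and a continuous positive definite $L$, with $L(tx)=t^\mu L(x)$ for $t>0$, such that for any $\eta>0$ there is $c$ with $|\ell(x,z,u)-L(x)|\le\eta L(x)+c$ for all $(x,z,u)$. If $\mathcal Z_0\ne\mathcal Z$, then $\ell$ is bounded away from zero for $z\notin\mathcal Z_0$. □

**Standing Assumption 3 (SA3).** For any $R$, the function $V$ is bounded on $\mathbb B_R\times\mathcal Z_0$. □

### B. Averaged system

Along (3) we have $S^{-K}\pi x_K=\pi x_0+\sum_{k<K}S^{-k-1}\pi w_k$. We therefore call $\frac1K\sum_{k<K}S^{-k-1}\pi w_k\in H$ the *mean* of a run of length $K$. Let $\Omega_K$ be the set of means of all runs of length $K$, and let $\Omega_K(z)$ be the set of means of those that go from $z$ to $\mathcal Z_0$. We define the compact set

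$$\Omega:=\bigcap_{K_0\ge1}\ \overline{\bigcup_{K\ge K_0}\Omega_K}.$$

**Lemma 1.** The set $\Omega$ is convex, $\mathbb G$-invariant and a neighbourhood of $0$ in $H$. Both $\Omega_K$ and $\Omega_K(z)$ converge to $\Omega$ in the Hausdorff distance, uniformly in $z\in\mathcal Z_0$. □

**Proof:** By compactness, $\Omega_K$ lies in any given neighbourhood of $\Omega$ for large $K$. Deleting the first step of a run multiplies its mean by $S$, up to $O(1/K)$. Hence $S\Omega\subseteq\Omega$, and $\Omega$ is $\mathbb G$-invariant.

Fix $\eta>0$ and a finite $\eta$-dense subset $\{v_i\}$ of $\Omega$. Each $v_i$ is within $\eta$ of the mean of a run of some length $K_i\ge K_\eta$. By SA1, it is within $2\eta$ of $\Omega_{K_i}(z)$ for every $z\in\mathcal Z_0$. When a run is appended at time $k$, its contribution to the sum defining the mean is multiplied by $S^{-k}$. Given $v\in\Omega$, choose $v_i$ within $\eta$ of $S^kv$. We see that, at any time and from any state of $\mathcal Z_0$, we can append a run that returns to $\mathcal Z_0$ and contributes $K_iv$ up to an error $3\eta K_i$.

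Let $v=\sum_{j=0}^n\alpha_jv'_j$ be a convex combination of points of $\Omega$, and let $K$ be large. For each $j$ in turn, append such runs for $v'_j$ as long as their total length does not exceed $\alpha_j(K-K_\eta)$. The number of steps left lies between $K_\eta$ and a constant independent of $K$. By SA1 they can be filled by a run ending in $\mathcal Z_0$. Thus $v$ is within $3\eta+O(1/K)$ of $\Omega_K(z)$, uniformly in $v$ and $z$. This proves convexity and convergence.

By SA2 there are $c_0,R_0>0$ such that $\ell<c_0$ implies $z\in\mathcal Z_0$ and $|x|\le R_0$. Let $p\in H$ be a unit vector and $z\in\mathcal Z_0$. By SA3, some solution from $(-(R_0+1)p,z)$ has $\ell<c_0$ at a time $k\le d$, with $d$ independent of $p$ and $z$. The corresponding run ends in $\mathcal Z_0$ and satisfies $\langle p,\sum_{i<k}S^{-i-1}\pi w_i\rangle\ge1$. We concatenate such runs, using the direction $S^kp$ for a run that starts at time $k$, and obtain $\max_{v\in\Omega}\langle p,v\rangle\ge1/d$. Hence $\Omega$ contains the ball of radius $1/d$ in $H$. ■

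The *averaged system* is

$$\dot y=Ny+v,\qquad y\in E_{\mathrm c},\quad v(t)\in\Omega,\tag{4}$$

with measurable $v$. Given any margin on $v$, the plant can follow its solutions forever with a bounded error.

**Lemma 2.** For any $\rho\in(0,1)$ and any sufficiently large $K$, there is a compact $\mathbb G$-invariant ellipsoid $\mathcal E\subset E_{\mathrm c}$, centred at $0$, with the following property. Let $y$ solve (4) on $[0,K]$ with $v(t)\in\rho\Omega$, and let $x_0^{\mathrm c}\in y(0)+\mathcal E$ and $z_0\in\mathcal Z_0$. Then some inputs give $x_K^{\mathrm c}\in S^Ky(K)+\mathcal E$ and $z_K\in\mathcal Z_0$. □

**Proof:** The pair $(N,\pi)$ is controllable on $E_{\mathrm c}$, so $N^\top P+PN-P\pi P+I=0$ has a unique positive definite solution $P$. By uniqueness, the norm $\|e\|:=\langle e,Pe\rangle^{1/2}$ is $\mathbb G$-invariant. The matrix $M:=N-\pi P$ satisfies $M^\top P+PM\le-I$. Hence there is $\beta>0$ such that $\|(I+hM)e\|\le(1-\beta h)\|e\|$ for all small $h>0$.

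Choose $a>0$ such that $\rho\Omega-\pi Pe\subseteq\Omega$ whenever $\|e\|\le a$. By Lemma 1, for large $K$ every point of $\Omega$ is within $\beta a/2$ of $\Omega_K(z)$ in this norm, for all $z\in\mathcal Z_0$. Fix such a $K$. Let $D$ multiply $E_{m,j}$ by $(h/K)^j$, so that $De^{KN}=e^{hN}D$, and put $\mathcal E:=\{e:\|De\|\le a\}$.

Let $e:=x_0^{\mathrm c}-y(0)$. Choose a run from $z_0$ to $\mathcal Z_0$ with mean $\frac1K\int_0^Kv\,dt-\pi PDe+\Delta$, where $\|\Delta\|\le\beta a/2$. Then

$$e':=S^{-K}x_K^{\mathrm c}-y(K)=e^{KN}e+K(\Delta-\pi PDe)+r,$$

where $r$ lies in the range of $N$ and is bounded independently of $h$ and $e$. Since $Dr=O(h^2)$,

$$\|De'\|=\|(I+hM)De+h\Delta\|+O(h^2)\le a-\tfrac12\beta ah+O(h^2).$$

For small $h$ this gives $e'\in\mathcal E$, and therefore $S^Ke'\in\mathcal E$. ■

### C. Averaged cost

Define $\bar L(y):=\int_{\mathbb G}L(gy)\,dg$ on $E_{\mathrm c}$. This function is continuous, positive definite, $\mathbb G$-invariant and homogeneous of degree $\mu$.

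**Lemma 3.** For any $\eta>0$, any sufficiently large $K$ and all $y\in E_{\mathrm c}$, the numbers

$$\sum_{k<K}L(A^ky),\qquad\int_0^K\bar L(e^{tN}y)\,dt,\qquad\sum_{k<K}\bar L(\kappa A^ky)$$

are within a factor $1+\eta$ of each other. □

**Proof:** Let $y\ne0$ and $p(t):=e^{KtN}y$. By homogeneity we may assume $\max_{[0,1]}|p|=1$. Polynomials of degree less than $n$ with this normalization form a compact set. On it, $\max_{[0,1]}|\dot p|$ is bounded and $\int_0^1\bar L(p)\,dt$ is bounded away from zero. The second number is $K\int_0^1\bar L(p)\,dt$, so it suffices to show that the other two differ from it by $o(K)$, uniformly in $p$.

We have $A^ky=S^kp(k/K)$. Split the indices into consecutive groups of size $\lfloor\sqrt K\rfloor$. On each group $p(k/K)$ varies by $o(1)$, so (1) gives the claim for the first number. Next, $Np=\dot p/K$ implies $|p-\kappa p|=O(1/K)$. As $\bar L(\kappa A^ky)=\bar L(\kappa p(k/K))$, the claim follows for the third. ■

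For each block size $m$, let $F_m:=\bigoplus_{m'>m}E_{m',m'}$ and define

$$U_m:=\{v^{[m,1]}:v\in\Omega,\ v^{[m',1]}=0\text{ for all }m'>m\},\qquad L_m(y):=\min_{e\in F_m}\bar L(y+e)\quad(y\in E_{m,m}).$$

The set $U_m$ is a compact convex neighbourhood of $0$ in $E_{m,1}$. It is the authority left for the blocks of size $m$ when the longer blocks must be kept from drifting. The function $L_m$ is continuous, positive definite and homogeneous of degree $\mu$. Both are $\mathbb G$-invariant. We put

$$W_m(\xi_0):=\inf\Big\{\int_0^\infty L_m(\xi^{[m,m]}(t))\,dt\ :\ \dot\xi=N\xi+v,\ v(t)\in U_m,\ \xi(0)=\xi_0\Big\},\quad\xi_0\in E_m,\tag{5}$$

$$W_{\mathrm s}(x^{\mathrm s}):=\sum_{k\ge0}L(A^kx^{\mathrm s}),\qquad W(x):=W_{\mathrm s}(x^{\mathrm s})+\sum_mW_m(x^{[m]}).$$

For $\varepsilon>0$, the dilation $\lambda(\varepsilon)$ multiplies

$$E_{\mathrm s}\ \text{ by }\ \varepsilon^{1/\mu},\qquad E_{m,j}\ \text{ by }\ \tau_m^{\,j},\qquad\text{where }\tau_m:=\varepsilon^{1/(\mu m+1)}.$$

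Longer blocks have shorter time scales and larger amplitudes. Indeed, for $m<m'$ and $\varepsilon\to\infty$,

$$1\ll\tau_{m'}\ll\tau_m,\qquad\tau_m^{\,m}\ll\tau_{m'}^{\,m'}\ll\varepsilon^{1/\mu}.\tag{6}$$

**Lemma 4.** The following holds.

(i) $W$ is finite, continuous and positive definite, it is $\mathbb G$-invariant on $E_{\mathrm c}$, and $W(\lambda(\varepsilon)x)=\varepsilon W(x)$.

(ii) For any $\bar\xi\in E_m$ and $\eta>0$ there are $\rho<1$, $t_1>0$ and a neighbourhood of $\bar\xi$ whose points are steered to $0$ at time $t_1$, at a cost less than $W_m(\bar\xi)+\eta$ in (5), by step controls with values in $\rho U_m$. These controls have common switching times and depend continuously on the initial point. □

**Proof:** The claims on $W_{\mathrm s}$ and the invariance are immediate. If $\xi$ solves the system in (5) with control $v$, then so does $\lambda(\varepsilon)\xi(t/\tau_m)$ with control $v(t/\tau_m)$, and the cost is multiplied by $\tau_m^{\mu m+1}=\varepsilon$. This gives homogeneity. By controllability, there is a step control depending linearly on $\xi_0$ that steers $\xi_0$ to $0$ in unit time. It is admissible for small $\xi_0$, so $W_m$ is finite near $0$ and hence everywhere.

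Since $U_m$ is compact and convex, weak-$*$ compactness of the controls and Fatou's lemma show that $W_m$ is lower semicontinuous and that the infimum is attained. A solution with zero cost has $\xi^{[m,m]}\equiv0$ and thus $\xi\equiv0$. So $W_m$ is positive definite and, by homogeneity, bounded away from zero outside each neighbourhood of $0$. Along an optimal solution the remaining cost tends to zero, and therefore $\xi(t)\to0$.

To prove (ii), follow an optimal control from $\bar\xi$ until the state is very small. On that interval, approximate this control in $L^1$ by a step control with values in $\rho U_m$ for some $\rho<1$. For initial points near $\bar\xi$, the cost barely changes and the final state is still small. The linear control above then steers it to $0$ at a small cost. Finally, (ii) implies upper semicontinuity, which completes (i). ■

We now combine the block sizes. Given $\rho\in(0,1)$ and an integer $J$, let $\Gamma(y_0)$ be the infimum of $\int_0^\infty\bar L(y(t))\,dt$ over the solutions of (4) from $y_0$ that reach $0$ under a step control with at most $J$ pieces and values in $\rho\Omega$, and then stay at $0$.

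**Lemma 5.** For any $\eta>0$ there are $\rho$, $J$ and $c$ such that $\Gamma\le(1+\eta)W+c$ on $E_{\mathrm c}$. □

**Proof:** Let $\eta':=\eta/(4n)$.

*Step 1: one block size.* Fix $m$ and $\bar\xi\in E_m$ with $W_m(\bar\xi)\le2$, and take the controls of Lemma 4(ii) for $\eta'$. Lift each of their values to a point of $\rho\Omega$ whose components in $E_{m',1}$ vanish for $m'>m$. By the definition of $L_m$ and uniform continuity, there is a step function $e:[0,t_1]\to F_m$, vanishing near both ends, such that

$$\int_0^{t_1}\bar L\big(\xi^{[m,m]}(t)+e(t)\big)\,dt<W_m(\xi(0))+2\eta'\tag{7}$$

for the solution with $\xi(0)=\bar\xi$. Convolve the component of $e$ in $E_{m',m'}$ $m'$ times with the normalized indicator function of a short interval. Inequality (7) persists, and it extends to all $\xi(0)$ near $\bar\xi$.

The $m'$-th derivative of that component is now a step function. Hence, for $\tau\ge1$, the function $\tau^me(t/\tau)$ is the $F_m$-component of a solution of $\dot y=Ny+v$ in $\bigoplus_{m'>m}E_{m'}$ that vanishes at times $0$ and $t_1\tau$. Its other components are $O(\tau^{m-1})$, and its control is a step function of size $O(1/\tau)$. Add this control to the lifted control slowed down by the factor $\tau$. For large $\tau$ the sum takes values in $\frac{1+\rho}2\Omega$. We call this sum an *$m$-manoeuvre*.

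Finitely many of these neighbourhoods cover the compact set $\{W_m\le2\}$. The number of pieces, the margin and all the estimates are therefore uniform on this set.

*Step 2: concatenation.* Let $y_0=\lambda(\varepsilon)\bar y$ with $W(\bar y)\le1$ and $\varepsilon$ large. Apply an $m$-manoeuvre with $\tau=\tau_m$ for each $m$, in decreasing order of $m$. When it starts, the longer blocks are at $0$ and the elapsed time is $o(\tau_m)$ by (6). The component in $E_m$ is then $\lambda(\varepsilon)\xi(0)$ with $\xi(0)=\bar y^{[m]}+o(1)$, and we use the manoeuvre for this $\xi(0)$.

While it runs, each shorter block $m''<m$ has size $O(\tau_{m''}^{\,m''})=o(\tau_m^{\,m})$. Counting time from the start of the manoeuvre, we thus have $\tau_m^{-m}y(\tau_mt)=\xi^{[m,m]}(t)+e(t)+o(1)$. By (7), its cost is at most $\varepsilon(W_m(\bar y^{[m]})+2\eta'+o(1))$. At its end, all blocks of size at least $m$ are at $0$.

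Summing over $m$ gives $\rho$, $J$ and $\varepsilon_0$ such that $\Gamma(y_0)\le(1+\eta)\varepsilon$ whenever $\varepsilon\ge\max\{W(y_0),\varepsilon_0\}$. ■

The next lemma transfers this construction to system (3).

**Lemma 6.** Let $\eta>0$ and take $\rho$ and $J$ from Lemma 5. There are $K$, an ellipsoid $\mathcal E$ and constants $c_1,C$ such that the function

$$\Phi(x):=c_1W_{\mathrm s}(x^{\mathrm s})+(1+\eta)\inf_{e\in\mathcal E}\Gamma(x^{\mathrm c}-e)\tag{8}$$

has the following property. From any $(x_0,z_0)\in\mathbb R^n\times\mathcal Z_0$, some solution of (3) satisfies $z_K\in\mathcal Z_0$ and

$$\sum_{k<K}\ell(x_k,z_k,u_k)+\Phi(x_K)\le\Phi(x_0)+C.\tag{9}$$

Moreover,

$$\Phi(x)\le c_1W_{\mathrm s}(x^{\mathrm s})+(1+\eta)^2W(x^{\mathrm c})+C.\tag{10}$$

□

**Proof:** Let $(1+\eta')^4=1+\eta$. Take $K$ large enough for Lemma 2 and for Lemma 3 with $\eta'$, and take $\mathcal E$ from Lemma 2. Choose $e$ and a solution $y$ from $x_0^{\mathrm c}-e$ that are within $1$ of the infimum in (8), and apply the inputs of Lemma 2.

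Up to time $K$ we have $x_k=A^ky(0)+A^kx_0^{\mathrm s}+O(1)$ and $y(t)=e^{tN}y(0)+O(1)$, uniformly in $x_0$ and $z_0$. Applying SA2, (2), Lemma 3 and (2) again gives

$$\sum_{k<K}\ell(x_k,z_k,u_k)\le(1+\eta)\int_0^K\bar L(y(t))\,dt+cW_{\mathrm s}(x_0^{\mathrm s})+c.$$

The solution $S^Ky(K+\cdot)$ is admissible in the definition of $\Gamma$, and $x_K^{\mathrm c}\in S^Ky(K)+\mathcal E$. Hence $\inf_{e\in\mathcal E}\Gamma(x_K^{\mathrm c}-e)\le\int_K^\infty\bar L(y(t))\,dt$.

Finally, $W_{\mathrm s}(Ax^{\mathrm s})=W_{\mathrm s}(x^{\mathrm s})-L(x^{\mathrm s})$, and $L/W_{\mathrm s}$ is bounded away from zero on $E_{\mathrm s}\setminus\{0\}$. With (2), this gives $W_{\mathrm s}(x_K^{\mathrm s})\le\vartheta W_{\mathrm s}(x_0^{\mathrm s})+c$ for some $\vartheta<1$. These three bounds yield (9) for large $c_1$. Inequality (10) follows from Lemma 5 by taking $e=0$. ■

### D. Asymptotic scaling of the optimal value function

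**Theorem 1.** Under SA1–SA3,

$$\lim_{\varepsilon\to\infty}\varepsilon^{-1}V(\lambda(\varepsilon)x,z)=W(x)$$

uniformly for bounded $x$ and for $z\in\mathcal Z_0$. In particular, $V(x,z)/W(x)\to1$ as $|x|\to\infty$, uniformly in $z\in\mathcal Z_0$. □

**Proof:** On $E_m$ we have $\lambda(\varepsilon)^{-1}N\lambda(\varepsilon)=N/\tau_m$. Since $\psi$ is bounded, (6) and SA2 show that, for $x_0=\lambda(\varepsilon)x$ and fixed $k$,

$$\lambda(\varepsilon)^{-1}x_k\to A^kx^{\mathrm s}+S^kx^{\mathrm c},\qquad\varepsilon^{-1}\ell(x_k,z_k,u_k)\to L(A^kx^{\mathrm s}).\tag{11}$$

These limits are uniform for bounded $x$ and over all runs.

*Upper bound.* Let $\eta\in(0,1)$ and apply Lemma 6. Choose $R$ such that $\ell\ge\max\{1,C/\eta\}$ outside $\mathbb B_R$. Repeat the $K$ steps of (9) as long as they start outside $\mathbb B_R$. Each repetition decreases $\Phi$ by at least $1-\eta$ times the cost incurred. The procedure therefore stops, in $\mathbb B_R\times\mathcal Z_0$, and SA3 gives $V\le\Phi/(1-\eta)+c$ on $\mathbb R^n\times\mathcal Z_0$.

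By SA1, for any large $i$ there is a run of length $i$ from $z$ to $\mathcal Z_0$. We use the last bound after this run. By (10), (11) and the invariance of $W$,

$$\varepsilon^{-1}V(\lambda(\varepsilon)x,z)\le W_{\mathrm s}(x^{\mathrm s})+\frac{c_1W_{\mathrm s}(A^ix^{\mathrm s})+(1+\eta)^2W(x^{\mathrm c})}{1-\eta}+o(1).$$

We let $\varepsilon\to\infty$, then $i\to\infty$, and then $\eta\to0$.

*Lower bound.* Consider a sequence of solutions of (3) with $x_0=\lambda(\varepsilon)x$, along which $\varepsilon\to\infty$, $x\to\bar x$, and the total cost divided by $\varepsilon$ tends to a finite limit $\Lambda$. As $W$ is continuous, it suffices to prove $\Lambda\ge W(\bar x)$. We pass to subsequences without comment. Fix $m$ and write $\tau=\tau_m$.

*Step 1: limit dynamics.* By the Arzelà–Ascoli theorem, $\tau^{-1}\sum_{k<\tau t}S^{-k-1}\pi w_k$ converges locally uniformly to a Lipschitz function $\int_0^tv$. By Lemma 1 its difference quotients lie in $\Omega$, so $v(t)\in\Omega$ almost everywhere.

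For $m'\ge m$, put $\xi_k^{[m',j]}:=\tau^{-j}S^{-k}x_k^{[m',j]}$. The initial values tend to those of $\bar x$ if $m'=m$, and to $0$ if $m'>m$. For $j=1$, the increments are the components of those of the sum above. For $j\ge2$, induction on $j$ gives

$$\xi_{k+1}^{[m',j]}-\xi_k^{[m',j]}=\tau^{-1}N\xi_k^{[m',j-1]}+O(\tau^{-2})\quad\text{for }k=O(\tau).$$

Thus $\xi_{\lfloor\tau t\rfloor}$ converges locally uniformly to a function $\xi(t)$ with $\dot\xi^{[m']}=N\xi^{[m']}+v^{[m',1]}$ for all $m'\ge m$.

*Step 2: limit constraint.* The total cost is $O(\varepsilon)$, so SA2 gives $\sum_{k\le t_1\tau}|x_k|^\mu=O(\tau^{\mu m+1})$ for any $t_1$. For $m'>m$ it follows that

$$\int_0^{t_1}|\xi^{[m',m']}|^\mu\,dt=\lim\tau^{-\mu m'-1}\sum_{k\le t_1\tau}|x_k^{[m',m']}|^\mu=0.$$

Differentiating $\xi^{[m',m']}\equiv0$ repeatedly gives $v^{[m',1]}=0$ almost everywhere. Hence $v^{[m,1]}(t)\in U_m$, and $\xi^{[m]}$ is admissible in (5) with initial point $\bar x^{[m]}$.

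*Step 3: limit cost.* Fix $0<t_0<t_1$ and $\eta\in(0,1)$, and consider the window $I_m:=[t_0\tau,t_1\tau]$. On this window $x_k^{\mathrm s}=O(1)$ by exponential decay, and the shorter blocks are $o(\tau^m)$ by (6). Split $I_m$ into groups of $K$ consecutive times, with $K$ from Lemma 3. On a group starting at $k_0$ we have $x_k=y_k+O(1)$, where $y_k:=A^{k-k_0}x_{k_0}^{\mathrm c}$. Therefore $\kappa y_k$ is the sum of $x_k^{[m,m]}$, an element of $F_m$ and a term $o(\tau^m)$. By (2),

$$L_m(x_k^{[m,m]})\le(1+\eta)\bar L(\kappa y_k)+o(\tau^{\mu m}).$$

We sum over the groups and use Lemma 3, (2) and SA2. An incomplete last group adds only $O(\tau^{\mu m})$ to the left-hand side, so

$$\sum_{k\in I_m}L_m(x_k^{[m,m]})\le\frac{(1+\eta)^3}{1-\eta}\sum_{k\in I_m}\ell(x_k,z_k,u_k)+o(\varepsilon).$$

By the invariance and homogeneity of $L_m$, the left-hand side divided by $\varepsilon$ tends to $\int_{t_0}^{t_1}L_m(\xi^{[m,m]})\,dt$.

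*Step 4: summation.* Fix $i$. By (6), the windows $[0,i)$ and $I_m$ are pairwise disjoint for large $\varepsilon$. Using (11) on the first one and letting $\eta\to0$, we obtain

$$\Lambda\ge\sum_{k<i}L(A^k\bar x^{\mathrm s})+\sum_m\int_{t_0}^{t_1}L_m(\xi^{[m,m]})\,dt,$$

where the $m$-th integral involves the limit taken on the time scale $\tau_m$. Letting $i,t_1\to\infty$ and $t_0\to0$ gives $\Lambda\ge W(\bar x)$. ■

Theorem 1 provides at infinity the proportionality along rays that [1, Corollary 1] derives from exact homogeneity. Each $W_m$ is determined by its values on the unit sphere of $E_m$, and the problems for different $m$ can be solved separately.

**Remark 1.** If $\Lambda=W(\bar x)$ in the proof, every limit $\xi^{[m]}$ is optimal for (5). Asymptotically optimal solutions therefore obey a priority rule. The cost of the stable modes is paid first, and the critical blocks are then served in decreasing order of size. □

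## IV. Application to value iteration

### A. Value iteration

Given $V_0\ge0$, VI generates $V_{i+1}=\mathcal TV_i$, where

$$(\mathcal T\varphi)(x,z):=\inf_{u\in\mathcal U(z)}\big[\ell(x,z,u)+\varphi(Ax+\psi(z,u),f(z,u))\big].$$

The operator $\mathcal T$ is monotone, commutes with the addition of constants, and satisfies $\mathcal TV=V$. Let $\sigma(x,z):=\inf_u\ell(x,z,u)$. We say that $\varphi\ge0$ is *locally dominated* if, for each $R$, there is $\gamma$ such that $\varphi\le\gamma\sigma$ on $\mathbb B_R\times\mathcal Z$.

**Assumption 1.** $\mathcal Z_0=\mathcal Z$ and $V$ is locally dominated. □

This is the cost controllability condition of [4], [5], required on bounded sets only. The next lemma is the usual consequence of that condition.

**Lemma 7.** Suppose that Assumption 1 holds and that $V_0$ is locally dominated. For any $R,\eta>0$ we have $|V_i-V|\le\eta V$ on $\mathbb B_R\times\mathcal Z$ for all large $i$. □

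**Proof:** Let $V\le M$ on $\mathbb B_R\times\mathcal Z$. The plant state is bounded on $\{\sigma\le M+1\}$, so $V$ and $V_0$ are at most $\gamma\sigma$ on this set for some $\gamma>1$. Let $a\in(0,1)$ and take a solution with cost at most $V+a$. Its tail costs $q_k$ satisfy $q_k-a\le V(x_k,z_k)\le\gamma(q_k-q_{k+1})$, so $q_i-a\le(1-1/\gamma)^iV$. Since $V_i\le V+a+\gamma q_i$, letting $a\to0$ gives $V_i\le(1+\gamma(1-1/\gamma)^i)V$.

Conversely, take $i$ steps whose running cost is at most $\mathcal T^i0+a\le V+a$. At one of them $\sigma\le(V+a)/i$, so $V\le\mathcal T^i0+a+\gamma(V+a)/i$. Hence $V_i\ge\mathcal T^i0\ge(1-\gamma/i)V$. ■

Let $\theta_i\in[0,\infty]$ be the worst-case relative error of $V_i$, that is, the infimum of the numbers $t\ge0$ such that $|V_i-V|\le tV$ on all of $\mathbb R^n\times\mathcal Z$.

**Theorem 2.** Suppose that Assumption 1 holds and that $V_0$ is locally dominated. Suppose also that $\varepsilon^{-1}V_0(\lambda(\varepsilon)x,z)\to\widehat W(x)$ as $\varepsilon\to\infty$, uniformly in $z$ and for bounded $x$, with $\widehat W$ continuous. Let

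$$\theta:=\max_{x\in E_{\mathrm c}\setminus\{0\}}\Big|\frac{\widehat W(x)}{W(x)}-1\Big|,$$

with $\theta:=0$ if $E_{\mathrm c}=\{0\}$. Then $\theta_i\ge\theta$ for every $i$, and $\theta_i\to\theta$. □

**Proof:** By (11), for fixed $i$, uniformly in $z$ and for bounded $x$,

$$\varepsilon^{-1}V_i(\lambda(\varepsilon)x,z)\to\widehat W_i(x):=\sum_{k<i}L(A^kx^{\mathrm s})+\widehat W(A^ix^{\mathrm s}+S^ix^{\mathrm c}).$$

For $x\in E_{\mathrm c}\setminus\{0\}$, Theorem 1 shows that $V_i/V$ tends to $\widehat W(S^ix)/W(S^ix)$ along the ray through $x$. Thus $\theta_i\ge\theta$.

Let $\theta'>\theta$. By uniform continuity, there is $i_0$ such that $|\widehat W_{i_0}-W|<\theta'$ on the compact set $\{W=1\}$. With Theorem 1, this gives $|V_{i_0}-V|\le\theta'V$ for large $|x|$, and hence

$$|V_i-V|\le\theta'V+c\quad\text{on }\mathbb R^n\times\mathcal Z\tag{12}$$

for $i=i_0$. Since $\ell\ge0$, we have $\mathcal T(tV)\le tV$ for $t\ge1$ and $\mathcal T(tV)\ge tV$ for $t\in[0,1]$. So (12) holds with the same $c$ for all $i\ge i_0$; its lower half is trivial if $\theta'\ge1$. Given $\eta>0$, the relative error is at most $\theta'+\eta$ wherever $V\ge c/\eta$. The plant state is bounded on the remaining set, where Lemma 7 applies. ■

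For large $c$, the choice $V_0=\max\{0,W-c\}$ gives $\theta_i\to0$. If $W$ is replaced by a continuous approximation on a sphere, extended by homogeneity, the limiting error is at most the relative error made on that sphere. For the present class of systems, this answers the question raised in [1] about the effect of errors on the compact manifold. In contrast, suppose that $E_{\mathrm c}\ne\{0\}$ and that $V_0$ is zero, or is a quadratic form in a linear quadratic problem. Then $\widehat W$ vanishes on $E_{\mathrm c}$, and $\theta_i\ge1$ at every iteration.

### B. Algorithm

A small relative error on $V$ does not by itself make the greedy policy near-optimal, because one stage cost can be a vanishing fraction of $V$. We therefore initialize VI with the function $\Phi$, which also satisfies the decrease inequality (9).

Given $\eta\in(0,1/4)$, take $\Phi$ and $K$ from Lemma 6 and set

$$V_0:=\max\{0,\Phi-c_2\},\qquad\widetilde V_i:=\min_{0\le j<K}V_{i+j},$$

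where $c_2$ is a constant. At the state $(x,z)$, apply any input $u\in\mathcal U(z)$ such that

$$\ell(x,z,u)+\widetilde V_i(x^+,z^+)\le(\mathcal T\widetilde V_i)(x,z)+\eta\,\sigma(x,z).\tag{13}$$

Such an input exists wherever $\sigma>0$. Where $\sigma=0$ it must be an exact minimizer, which exists for instance for finite input sets and in the linear quadratic case.

The minimization in (13) involves at most $i+K$ inputs, one point of $\mathcal E$, $J$ durations and $J$ points of $\rho\Omega$. None of these numbers depends on the state.

### C. Guarantees

**Theorem 3.** Suppose that Assumption 1 holds. For any $\delta>0$ there are $\eta$, $c_2$ and $i$ such that every solution of (3) whose inputs satisfy (13), from any $(x_0,z_0)\in\mathbb R^n\times\mathcal Z$, obeys

$$\sum_{k=0}^\infty\ell(x_k,z_k,u_k)\le(1+\delta)\,V(x_0,z_0).$$

Moreover, there is a function $\beta$ of class $\mathcal{KL}$ such that $\sigma(x_k,z_k)\le\beta(\sigma(x_0,z_0),k)$ for all these solutions and all $k$. □

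**Proof:** Choose $\eta$ with $(1+\eta)^3\le(1+\delta)(1-2\eta)$, and let $\widehat W(x):=c_1W_{\mathrm s}(x^{\mathrm s})+(1+\eta)^2W(x^{\mathrm c})$. By (10), $V_0\le V_0':=\max\{0,\widehat W+C-c_2\}$. For large $c_2$, the function $V_0'$ vanishes on $\{\sigma\le1\}$, so $V_0$ and $V_0'$ are locally dominated. Theorem 2 applied to $V_0'$ gives

$$\sigma\le\widetilde V_i\le\mathcal T^iV_0'\le(1+\eta)^3V\quad\text{for large }i.\tag{14}$$

By (9), $\mathcal T^KV_0\le V_0+C'$ with $C':=C+c_2$. Hence $V_{i+K}\le V_i+C'$ for all $i$, and so

$$V_{i+K}\le V_i+\eta\sigma\tag{15}$$

wherever $\sigma\ge C'/\eta$. The plant state is bounded on the remaining set. There, (15) holds for large $i$ by Lemma 7 and Assumption 1. Consequently,

$$\mathcal T\widetilde V_i\le\min_{1\le j\le K}V_{i+j}\le\widetilde V_i+\eta\sigma.$$

With (13) and $\sigma\le\ell$, we obtain

$$\widetilde V_i(x^+,z^+)\le\widetilde V_i(x,z)-(1-2\eta)\,\ell(x,z,u).\tag{16}$$

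Summing (16) and using (14) proves the cost bound.

Assumption 1 and SA2 give $\widetilde V_i\le\alpha(\sigma)$ for some $\alpha$ of class $\mathcal K_\infty$. By (14) and (16), $\widetilde V_i$ lies between $\sigma$ and $\alpha(\sigma)$ and decreases by at least $\sigma/2$ at each step. The $\mathcal{KL}$ bound follows from the standard Lyapunov comparison argument. ■

## V. Verifying the standing assumptions

### A. Nonlinear actuators

**Proposition 1.** Let $\psi$ be bounded and let the eigenvalues of $A$ lie in the closed unit disc. Then SA1 holds with $\mathcal Z_0=\mathcal Z$ in each of the following cases.

(i) $\mathcal Z$ is a single point. In this case, for $p\in H$,

$$\max_{v\in\Omega}\langle p,v\rangle=\int_{\mathbb G}\sup_u\,\langle gp,\pi\psi(u)\rangle\,dg.\tag{17}$$

(ii) There is $d$ such that any two actuator states are joined by a run of length $d$.

(iii) $\mathcal U$ does not depend on $z$, and there is a sequence $a_k\to0$ such that any two runs with the same inputs satisfy $|w_k-w_k'|\le a_k$. □

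**Proof:** In cases (i) and (iii), copy the inputs of the given run. In case (ii), join the given run at time $d$ and then copy it. In case (i), the support function of $\Omega_K$ at $p$ is $\frac1K\sum_{k<K}\sup_u\langle S^{k+1}p,\pi\psi(u)\rangle$, and (1) gives (17). ■

Input sets may be finite, in which case the natural objective is to reach a set. Consider a controlled invariant target on which $x$ is bounded, and suppose it can be reached in bounded time from each set $\mathbb B_R\times\mathcal Z$. Let $\ell$ be $0$ on the target and $1+L(x)$ elsewhere. In the cases of Proposition 1, SA2, SA3 and Assumption 1 then hold.

### B. Constrained linear quadratic regulator

Consider $\chi^+=\mathsf A\chi+\mathsf Bu$ with $(\mathsf A,\mathsf B)$ stabilizable and a positive definite quadratic stage cost in $(\chi,u)$. The constraint is $(\mathsf C\chi,u)\in\mathcal C$, where $\mathcal C$ is a compact convex neighbourhood of $0$. Here $\mathsf A$ may have exponentially unstable modes.

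Let $\mathcal X$ be the set of states with finite optimal cost. Let $\mathcal N$ be the largest $\mathsf A$-invariant subspace of $\ker\mathsf C$ on which the eigenvalues of $\mathsf A$ lie in the closed unit disc. Write $\chi=x+z$ with $x\in\mathcal N$ and $z$ in a fixed complement, and let $\mathcal Z$ be the set of $z$-components of the points of $\mathcal X$.

**Proposition 2.** The set $\mathcal Z$ is bounded and $\mathcal X=\mathcal N+\mathcal Z$. For any $\varrho\in(0,1)$, the problem has the form (3) and satisfies SA1–SA3 with $\mu=2$ and $\mathcal Z_0=\varrho\mathcal Z$. Thus Theorem 1 holds uniformly on $\varrho\mathcal X$. If $\mathsf C=0$ and $\mathsf A$ has no eigenvalue outside the closed unit disc, then $\mathcal X$ is the whole space and Assumption 1 holds as well. □

**Proof:** Along a solution with finite cost, $u_k$ and $\mathsf C\chi_k$ are uniformly bounded and $\chi_k\to0$. Hence each map $\chi\mapsto\mathsf{CA}^k\chi$ is bounded on $\mathcal X$. So is the spectral projection on the exponentially unstable modes, as one sees by solving their equation backwards in time. Finitely many of these linear maps have $\mathcal N$ as their common kernel, so $\mathcal Z$ is bounded.

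Any $x\in\mathcal N$ can be driven to $0$ in finite time by $x^+=\mathsf Ax-d$ with arbitrarily small $d\in\mathcal N$. Indeed, in a complex triangular basis one cancels the coordinates one after another, and then takes real parts. Let $\mathsf F$ be a stabilizing gain. For $\chi=x+e$ and $u=\mathsf Fe$ we have $e^+=(\mathsf A+\mathsf{BF})e+d$, and the constraint reads $(\mathsf Ce,\mathsf Fe)\in\mathcal C$. It is met when $e_0$ and $d$ are small. So $\mathcal X$ contains $\mathcal N+\mathbb B_a$ for some $a>0$. Every point of $\mathcal X+\mathcal N$ can be steered into this set, which gives $\mathcal X=\mathcal N+\mathcal Z$. In particular, $\mathcal Z$ is a convex neighbourhood of $0$.

Since $\mathcal N$ is invariant, $z$ obeys a stabilizable linear equation that does not involve $x$. We obtain (3) with $A=\mathsf A|_{\mathcal N}$, a linear map $\psi$, and $\mathcal U(z):=\{u:(\mathsf Cz,u)\in\mathcal C,\ z^+\in\mathcal Z\}$. As $(z,u)$ is bounded, $\psi$ is bounded and SA2 holds. The function $V$ is convex and finite on $\mathcal X$, so it is bounded on compact subsets of the interior of $\mathcal X$. This gives SA3.

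It remains to imitate a given run $(z_k,u_k)$ of length $K$. By SA3, any state of $\mathcal Z_0$ can first be brought within any prescribed distance of $0$ in a uniformly bounded time. From then on, use

$$z_k'=\alpha_kz_k+e_k,\qquad u_k'=\alpha_ku_k+\mathsf F'e_k,$$

where $\mathsf F'$ stabilizes the $z$-equation. The weight $\alpha_k$ rises slowly from $0$ to $1-\eta$, stays there, and returns slowly to $0$ at time $K$. The error $e$ obeys a stable linear equation with input $(\alpha_k-\alpha_{k+1})z_{k+1}$, so it can be kept as small as we wish. By convexity the new run is admissible, and it ends in $\mathcal Z_0$. Its output is within $O(\eta)$ of the given one, except at a number of times that is bounded independently of $K$. This proves SA1.

In the last case of the statement, $\mathcal Z=\{0\}$. The function $V$ is locally bounded, and the gain $\mathsf F$ shows that $V(x)\le c|x|^2$ near $0$. So $V$ is locally dominated. ■

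## VI. Case study

Consider a double integrator and an undamped oscillator that share one input:

$$p^+=p+q,\qquad q^+=q+u,\qquad\zeta^+=e^{\mathrm i\omega}\zeta+u,\qquad u\in[-1,b],$$

where $\zeta\in\mathbb C$, $b>0$ and $\omega/2\pi$ is irrational. (In this section $\pi$ denotes the usual constant.) The stage cost is $p^2+q^2+|\zeta|^2+u^2$. The system is controllable, so SA1–SA3 and Assumption 1 hold by Proposition 2.

The spaces $E_{2,1}$, $E_{2,2}$ and $E_{1,1}$ are the $q$-axis, the $p$-axis and the $\zeta$-plane. The dilation is $\lambda(\varepsilon)(p,q,\zeta)=(\varepsilon^{2/5}p,\varepsilon^{1/5}q,\varepsilon^{1/3}\zeta)$, and $\mathbb G$ consists of all rotations of $\zeta$. By (17),

$$\Omega=\Big\{\frac1{2\pi}\int_0^{2\pi}u(\phi)\,(1,e^{\mathrm i\phi})\,d\phi\ :\ u(\phi)\in[-1,b]\Big\}.$$

Thus $U_2=[-1,b]$, and $W_2$ is the value function of Fuller's problem [17] with these bounds: minimize $\int_0^\infty p^2\,dt$ subject to $\ddot p\in[-1,b]$.

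The set $U_1$ consists of the first harmonics of the inputs with zero mean. The largest one is obtained with $u=b$ on an arc of length $2\pi/(1+b)$ and $u=-1$ elsewhere. Hence $U_1$ is the disc of radius $r=\frac{1+b}\pi\sin\frac\pi{1+b}$, and $W_1(\zeta)=|\zeta|^3/(3r)$. Theorem 1 gives

$$V(p,q,\zeta)=(1+o(1))\left(W_2(p,q)+\frac{\pi\,|\zeta|^3}{3(1+b)\sin\frac\pi{1+b}}\right).$$

For the oscillator alone, the sine would be replaced by $1$. When $b=1$, sharing the input therefore costs nothing at leading order. When $b=5$, it doubles the cost of damping the oscillator, even if the double integrator starts at the origin.

By Theorem 2, VI started from $W_2+W_1$ converges in relative error uniformly on $\mathbb R^4$. Started from any positive semidefinite quadratic form, including the Riccati solution, its worst-case relative error is never below $100\%$.

## VII. Concluding remarks

Under SA1–SA3, the optimal value function of a linear plant with bounded actuation is homogeneous at leading order, although the system itself need not have any scaling symmetry. Its limit splits into independent problems indexed by the sizes of the critical Jordan blocks. Under Assumption 1, this limit determines the global accuracy of VI, and a lookahead of fixed size gives global stability and near-optimality.

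The constants in the proofs come from compactness arguments. Explicit rates would require quantitative forms of (1) and SA1. Costs of degree zero, such as those of maximum hands-off control, and plants that are nonlinear in the unbounded states are not covered.

## References

[1] M. Granzotto, R. Postoyan, L. Buşoniu, D. Nešić and J. Daafouz. Exploiting homogeneity for the optimal control of discrete-time systems: application to value iteration. arXiv:2109.11088, 2021.

[2] G. Grimm, M. J. Messina, S. E. Tuna and A. R. Teel. Model predictive control: for want of a local control Lyapunov function, all is not lost. *IEEE Trans. Automat. Control*, 50(5), 2005.

[3] M. Rinehart, M. Dahleh and I. Kolmanovsky. Value iteration for (switched) homogeneous systems. *IEEE Trans. Automat. Control*, 54(6), 2009.

[4] B. Lincoln and A. Rantzer. Relaxing dynamic programming. *IEEE Trans. Automat. Control*, 51(8), 2006.

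[5] L. Grüne and A. Rantzer. On the infinite horizon performance of receding horizon controllers. *IEEE Trans. Automat. Control*, 53(9), 2008.

[6] M. Granzotto, R. Postoyan, D. Nešić, L. Buşoniu and J. Daafouz. Value iteration with stopping criterion: finite iterations, stability, and near-optimality guarantees. arXiv:2606.23229, 2026.

[7] P. O. M. Scokaert and J. B. Rawlings. Constrained linear quadratic regulation. *IEEE Trans. Automat. Control*, 43(8), 1998.

[8] A. Boccia, L. Grüne and K. Worthmann. Stability and feasibility of state-constrained linear MPC without stabilizing terminal constraints. *Proc. MTNS*, 2014.

[9] Y. Yang, E. D. Sontag and H. J. Sussmann. Global stabilization of linear discrete-time systems with bounded feedback. *Systems Control Lett.*, 30(5), 1997.

[10] X. Wang, H. F. Grip, A. Saberi and T. A. Johansen. A new low-and-high gain feedback design using MPC for global stabilization of linear systems subject to input saturation. *Proc. American Control Conference*, 2012.

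[11] A. Fedorov and A. Ovseevich. Asymptotic control theory for a system of linear oscillators. arXiv:1308.6090, 2013.

[12] V. Gaitsgory. Suboptimization of singularly perturbed control systems. *SIAM J. Control Optim.*, 30(5), 1992.

[13] Z. Lin. *Low Gain Feedback*. Springer, 1999.

[14] I. Daubechies and R. DeVore. Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order. *Ann. of Math.*, 158(2), 2003.

[15] D. Q. Mayne, M. M. Seron and S. V. Raković. Robust model predictive control of constrained linear systems with bounded disturbances. *Automatica*, 41(2), 2005.

[16] R.-R. Chen and S. Meyn. Value iteration and optimization of multiclass queueing networks. *Queueing Systems*, 32, 1999.

[17] A. T. Fuller. Study of an optimum non-linear control system. *J. Electronics and Control*, 15(1), 1963.
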